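# Trading Storage for Variance in Stochastic Approximation with Importance Sampling

Claude

*Autonomous unpublished manuscript*

When an importance sampling estimator for an absorbing Markov chain has infinite variance, temporal difference (TD) methods can still drive the mean square error to zero, but they keep one number per state. We ask how far this storage can be reduced. We consider Robbins–Monro recursions with $m$ coordinates, a fixed update rule, square-integrable noise, and a smooth mean field with a nondegenerate root. The root must give the exact answer for all nearby chains with the same likelihood ratios. If the interior states communicate, one coordinate suffices for convergence. The cost in variance, however, can be exponential. Suppose that the chain has $N$ disjoint reward-bearing cycles, each of which makes the importance sampling variance infinite and has initial probability of order $1/N$. Suppose also that every state has two zero-reward exits with different likelihood ratios, and that these conditions hold with uniform margins. Then every such recursion has asymptotic variance at least $e^{cN/m}$ once $N/m$ exceeds a constant. For an $n$-state queue with catastrophes the best variance in this range is $e^{\Theta(n/m)}$, while TD attains bounded variance with $m=n$. If no path meets two of the cycles, no such recursion exists with $m<N/2$, and this threshold is sharp to within one coordinate.

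Categories and Subject Descriptors: G.3 [**Probability and Statistics**]; I.6.1 [**Simulation and Modeling**]: Simulation Theory

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Importance sampling, temporal difference methods, stochastic approximation, lower bounds

## 1. INTRODUCTION

Importance sampling (IS) simulates a Markov chain under a matrix $P'$ in place of its own matrix $P$ and corrects the output by a likelihood ratio. One cycle $\mathcal C$ with $P(\mathcal C)^2>P'(\mathcal C)$ can make the variance infinite. Randhawa and Juneja [2004] showed that this happens for a standard change of measure in a small Jackson network. They also gave a remedy. Their TDIS and ITDIS algorithms combine IS with temporal differences, and for a suitable trace parameter $\lambda$ they converge almost surely and in mean square (their Theorem 4.3).

Plain IS stores one running average, whereas these algorithms store a value for every state. Randhawa and Juneja name this as a drawback and suggest compact representations as a direction for research. This raises the question whether the table is needed. If only one performance measure is wanted, perhaps a few well-chosen coordinates, updated nonlinearly, give the same exact limit with moderate variance.

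We study this question for *regular schemes*. These are Robbins–Monro recursions with square-integrable noise and a smooth mean field, whose root is nondegenerate and gives the exact answer for all nearby chains with the same likelihood ratios. The class contains TDIS and ITDIS. Our contributions are as follows.

(1) If the interior states communicate, a *scalar* recursion with bounded coefficients converges almost surely and in mean square, for any change of measure. Convergence alone therefore does not require a table.

(2) Suppose that the chain has $N$ disjoint cycles of the above kind, each with initial probability of order $1/N$, and that its exits and rewards satisfy the uniform conditions of Assumption 4.1. Then every regular scheme with $m$ coordinates has asymptotic variance at least $e^{cN/m}$ once $N/m$ is large. For a single queue with catastrophes we construct schemes that match this order in the exponent.

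(3) If in addition no path meets two of the cycles, a regular scheme needs at least $N/2$ coordinates, and an affine one needs $N$. In an example, ITDIS attains $N$ and a nonlinear scheme attains $N/2+1$.

Off-policy TD methods of this type go back to Precup et al. [2000]. Later work explains how estimating values or occupation ratios avoids the variance of IS (Liu et al. [2018], Kallus and Uehara [2020]), and quantifies the advantage of tabular TD over Monte Carlo (Cheikhi and Russo [2023], Cheng and Weare [2024]). These results do not bound the number of auxiliary quantities that must be estimated. The exponential lower bound of Wang et al. [2021] for linear function approximation concerns problems that are hard with any amount of storage, whereas our examples are easy with a table. Lower bounds that count bits, surveyed by Berg et al. [2024], do not apply to real-valued coordinates.

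The closest notion we know is identification complexity, the least dimension of an estimating equation that determines a functional (Frongillo and Kash [2021]; see Casalaina-Martin et al. [2017] for algebraic methods). In that sense our functional has complexity one, because IS is unbiased. The obstruction appears only when variance is taken into account. We know of no earlier bound relating dimension to variance in this setting.

The proof borrows two ideas. One is to use the inequality of Chapman and Robbins [1951] at complex parameter values, in the spirit of Polyanskiy et al. [2017]. The other is that a sum of few products has a large critical set, which Kumar [2019] used for algebraic branching programs. We combine them through the maximum principle on analytic sets.

Section 2 defines regular schemes and Section 3 constructs the scalar one. Section 4 states the lower bounds, and Section 5 shows how sharp they are. Section 6 discusses their limits. The lower bounds are proved in the Appendix.

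## 2. MATHEMATICAL FRAMEWORK AND REGULAR SCHEMES

The finite state space consists of interior states $\mathcal I$ and absorbing states $\mathcal A$. Under $P=(p_{xy})$, the set $\mathcal A$ is reachable from every state. The sampling matrix $P'=(p'_{xy})$ is positive wherever $P$ is. A *transition* is a pair $(x,y)$ with $x\in\mathcal I$ and $p'_{xy}>0$. It has likelihood ratio $L_{xy}=p_{xy}/p'_{xy}$ and reward $g(x,y)$. For a walk or a set of cycles $\Gamma$, we write $P(\Gamma)$, $P'(\Gamma)$ and $L(\Gamma)$ for the products over its transitions. In matrix inverses and determinants, matrices are restricted to $\mathcal I$.

Let $J(x)$ be the expected reward until absorption under $P$ from $x$. A sample path $\omega=(X_0,\dots,X_\tau)$ starts from a distribution $\mu$ on $\mathcal I$ and follows $P'$ until absorption. We assume that every interior state can be visited, and write $\bar E$ for expectation under this law. The quantity to be estimated is
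$$J_\mu=\sum_x\mu(x)J(x).$$

The TD algorithms use only the states, likelihood ratios and rewards along a path. The same update rule therefore solves a whole family of problems. Let $\mathcal Q$ be the set of stochastic matrices $Q$ with the same transitions as $P'$ such that $(L_{xy}q_{xy})$ is also stochastic. This is a relatively open subset of an affine space, and it contains $P'$. Write $E_Q$ for expectation when paths follow $Q$, and $J_\mu(Q)$ for the expected reward of the chain $(L_{xy}q_{xy})$.

### 2.1 Regular Schemes

A *scheme of dimension* $m$ consists of an update $F(\theta,\omega)\in\mathbb R^m$ and a real output function $\varphi$. From independent paths $\omega_t$ it computes
$$\theta_{t+1}=\theta_t+\gamma_tF(\theta_t,\omega_t) \tag{1}$$
and reports $\varphi(\theta_t)$. Its mean field is $h(\theta,Q)=E_QF(\theta,\omega)$.

*Definition 2.1.* A scheme is *regular* if there is $\theta^*$ such that:

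(1) $h(\theta^*,P')=0$ and $\bar E|F(\theta^*,\omega)|^2<\infty$.

(2) The function $h$ is defined and $C^\infty$ near $(\theta^*,P')$, the function $\varphi$ is $C^\infty$ near $\theta^*$, and $H=\partial_\theta h(\theta^*,P')$ is nonsingular.

(3) The root $\theta(Q)$ given by the implicit function theorem satisfies $\varphi(\theta(Q))=J_\mu(Q)$ for all $Q\in\mathcal Q$ near $P'$.

It is *affine* if $\varphi$ is affine and $F(\theta,\omega)=B(\omega)-A(\omega)\theta$ with $A$ and $B$ square-integrable.

A scheme may be designed with full knowledge of $P$, $P'$, $g$ and $\mu$, and the neighborhood in condition 3 may be arbitrarily small. The *asymptotic variance* of a regular scheme is
$$V=\bar E\psi^2,\qquad \psi(\omega)=-\nabla\varphi(\theta^*)^{\mathsf T}H^{-1}F(\theta^*,\omega). \tag{2}$$
Under the usual stability conditions, this is the variance in the central limit theorem for the averaged iterates (Polyak and Juditsky [1992]). No matrix gain with steps of order $1/t$ improves on it (Kushner and Yin [1997]). Our theorems concern the quantity (2).

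TDIS and ITDIS are regular affine schemes of dimension $|\mathcal I|$, with $\varphi(\theta)=\sum_x\mu(x)\theta_x$. For example, ITDIS with $\lambda=0$ has
$$F_x(\theta,\omega)=I(\omega\text{ visits }x)\,[L_{xy}(g(x,y)+\theta_y)-\theta_x],$$
where $y$ follows the first visit to $x$ and $\theta=0$ on $\mathcal A$. If $\delta(x)$ is the probability that $\omega$ visits $x$, then $H=-\operatorname{diag}(\delta)(I-P)$. Hence
$$\psi=\sum_x\frac{\nu(x)}{\delta(x)}F_x(J,\omega),\qquad \nu=\mu(I-P)^{-1}. \tag{3}$$

*Remark 2.2.* Suppose that an affine scheme has bounded $A$ and $B$, and that the eigenvalues of $H$ have negative real parts. Take deterministic steps with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. Let $S$ solve $H^{\mathsf T}S+SH=-I$, and put $W_t=(\theta_t-\theta^*)^{\mathsf T}S(\theta_t-\theta^*)$. Then
$$\bar E[W_{t+1}\mid\theta_t]\le(1-c\gamma_t+C\gamma_t^2)W_t+C\gamma_t^2$$
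for positive constants $c$ and $C$. It follows that $\theta_t\to\theta^*$ in mean square and, by Robbins and Siegmund [1971], almost surely.

## 3. CONVERGENCE WITH ONE STORED VALUE

By Cramer's rule, $J_\mu$ is a ratio of polynomials in the transition probabilities. When the states communicate, both polynomials can be estimated from a single path, up to a common positive factor.

LEMMA 3.1. *Suppose that the transitions within $\mathcal I$ form a strongly connected graph. There are bounded functions $A(\omega)$ and $B(\omega)$ such that, for every $Q\in\mathcal Q$,*
$$E_QA>0,\qquad E_QB=J_\mu(Q)\,E_QA.$$

PROOF. Write $\tilde P=(L_{xy}q_{xy})$. Let $\Gamma$ range over sets of vertex-disjoint simple cycles in $\mathcal I$, including the empty set. Expanding the determinant and its cofactors (Mason [1956]) gives
$$\det(I-\tilde P)=\sum_\Gamma(-1)^{|\Gamma|}\tilde P(\Gamma),$$
$$\det(I-\tilde P)\,\tilde J(x)=\sum_{\mathcal D,e,\Gamma}(-1)^{|\Gamma|}\tilde P(\Gamma)\tilde P(\mathcal D)\,\tilde p_e\,g(e).$$
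Here $\tilde J$ is the value function of $\tilde P$. In the second sum, $\mathcal D$ is a self-avoiding walk in $\mathcal I$ from $x$, possibly of length zero, $e$ is a transition from its last state, and $\Gamma$ is disjoint from $\mathcal D$.

Fix a closed walk $\mathcal W$ through all interior states. Shift it cyclically to start at $x$, and insert each cycle of $\Gamma$ at a visit to one of that cycle's states. The resulting closed walk $\mathcal W_{x,\Gamma}$ has $Q$-probability $Q(\mathcal W)Q(\Gamma)$. With $x=X_0$, define
$$A=\sum_\Gamma(-1)^{|\Gamma|}L(\Gamma)\,I(\omega\text{ begins with }\mathcal W_{x,\Gamma}),$$
$$B=\sum_{\mathcal D,e,\Gamma}(-1)^{|\Gamma|}L(\Gamma)L(\mathcal D)L_e\,g(e)\,I(\omega\text{ begins with }\mathcal W_{x,\Gamma}\,\mathcal D\,e).$$
These are finite sums, so they are bounded. The two expansions give
$$E_QA=Q(\mathcal W)\det(I-\tilde P) \tag{4}$$
and $E_QB=J_\mu(Q)E_QA$. The determinant is positive because $\tilde P$ has spectral radius less than one. □

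Thus $F=B-A\theta$, with $\varphi(\theta)=\theta$, is a regular scheme of dimension one. By Remark 2.2 it converges almost surely and in mean square. This applies, for instance, to the infinite-variance networks in Examples 3.3 and 3.4 of Randhawa and Juneja [2004]. However, the scheme learns only from very unlikely paths. We show next that, for a broad class of chains, no regular scheme of small dimension avoids an exponential cost.

## 4. LOWER BOUNDS ON STORAGE

### 4.1 Chains with Many Heavy Cycles

ASSUMPTION 4.1. *For some $\varepsilon\in(0,1/2)$ the following hold.*

(1) *Rewards lie in $[0,1]$. There are two absorbing states $a$ and $b$ such that, for all $x\in\mathcal I$,*
$$\min(p_{xa},p_{xb},p'_{xa},p'_{xb})\ge\varepsilon,\qquad |L_{xa}-L_{xb}|\ge\varepsilon,\qquad g(x,a)=g(x,b)=0.$$

(2) *There are vertex-disjoint simple cycles $\mathcal C_1,\dots,\mathcal C_N$ in $\mathcal I$ with*
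$$P'(\mathcal C_i)\ge\varepsilon,\qquad \frac{P(\mathcal C_i)^2}{P'(\mathcal C_i)}\ge1+\varepsilon.$$

(3) *For each $i$, some transition $e$ that belongs to $\mathcal C_i$, or leads from $\mathcal C_i$ to $\mathcal A$, has $p_e\,g(e)\ge\varepsilon$. Also $\mu_*=\min_i\mu(\mathcal C_i)>0$, where $\mu(\mathcal C_i)$ is the probability of starting on $\mathcal C_i$.*

Condition 2 is a strict, single-cycle form of the criterion of Randhawa and Juneja. Together with condition 3 it makes the IS variance infinite: paths that go around $\mathcal C_i$ exactly $j$ times contribute at least a constant times $(1+\varepsilon)^j$ to the second moment.

Condition 1 keeps paths short. It also ensures that the likelihood ratios do not determine the chain, because the two exits can compensate for any small change in the other probabilities. The remaining transitions are arbitrary.

### 4.2 Main Results

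THEOREM 4.2. *Under Assumption 4.1 there is $c>0$, depending only on $\varepsilon$, such that every regular scheme of dimension $m\le N/2$ satisfies*
$$1+\sqrt V\ \ge\ c\,m\,\mu_*\,e^{cN/m}.$$

If $\mu_*$ is of order $1/N$, this gives $V\ge e^{c'N/m}$ once $N/m$ exceeds a constant. Bounded variance then requires $m=\Omega(N)$, and variance polynomial in $N$ requires $m=\Omega(N/\log N)$.

Lemma 3.1 relies on paths that visit many cycles. Without such paths, a scheme of small dimension cannot even have finite variance.

THEOREM 4.3. *Let Assumption 4.1 hold, and suppose that no walk of the chain $P'$ meets two of the cycles. Then every regular scheme has dimension at least $N/2$, and every regular affine scheme has dimension at least $N$.*

Both proofs are in the Appendix. We attach a complex parameter to each cycle. The mean of every square-integrable statistic is holomorphic on a polydisc, while $J_\mu$ has a pole inside it in each coordinate. A scheme of dimension $m$ forces $J_\mu$ and the mean of $\psi$ to have equal gradients on a set of codimension at most $2m$. Such a set must come exponentially close to a pole, so $\psi$ must be large.

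## 5. EXAMPLES

### 5.1 A Single Queue

Consider a queue on $\{1,\dots,n\}$ that is stopped by either of two kinds of catastrophe.

| | up | down | to $a$ | to $b$ |
|---|---|---|---|---|
| $P$ | 0.30 | 0.50 | 0.10 | 0.10 |
| $P'$ | 0.80 | 0.02 | 0.10 | 0.08 |

A move past either end is replaced by a self-loop. Upward moves earn reward 1, other transitions earn nothing, and $\mu$ is uniform. The family $\mathcal Q$ allows the up and down probabilities to depend on the state.

THEOREM 5.1. *For this queue there are constants $0<c<C$, independent of $n$ and $m$, such that:*

(1) *For $1\le m\le n/C$, every regular scheme of dimension at most $m$ has $V\ge e^{cn/m}$.*

(2) *For $1\le m\le n$, some regular affine scheme of dimension at most $m$ has $V\le e^{Cn/m}$. With steps as in Remark 2.2, it converges almost surely and in mean square for every $Q\in\mathcal Q$.*

(3) *ITDIS with $\lambda=0$ has $V\le C$.*

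PROOF. (1) The cycles $(2i-1,2i,2i-1)$ have $P(\mathcal C)=0.15$ and $P'(\mathcal C)=0.016$, so $P(\mathcal C)^2/P'(\mathcal C)>1.4$. Assumption 4.1 holds with $\varepsilon=0.01$, $N=\lfloor n/2\rfloor$ and $\mu_*=2/n$. Apply Theorem 4.2.

(2) Let $k=\lfloor2n/m\rfloor+1\le3n/m$, and call the multiples of $k$ *cut states*. The cut states and the intervals that remain after removing them form at most $2\lfloor n/k\rfloor+1\le m$ *cells*. We keep one coordinate $\theta_u$ for each cell $u$, and output $\varphi(\theta)=\sum_u|u|\theta_u/n$.

If $u$ is an interval, put $U_u=u$. If it is a cut state, let $U_u$ be its union with the adjacent intervals. Then $|U_u|\le2k$. Consider the chain started uniformly on $u$ and stopped on leaving $U_u$, with an extra reward $\theta_y$ if it leaves to the cut state $y$. Lemma 3.1 gives functions $A_u$ and $B_u(\theta)$, the second affine in $\theta$. Set
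$$F_u=I(X_0\in u)\,(B_u(\theta)-A_u\theta_u).$$
The mean field is
$$h_u=\frac{|u|}{n}\,d_u\,\big(r_u+(T\theta)_u-\theta_u\big).$$
Here $d_u>0$ is given by (4), $r_u$ is the expected ordinary reward of the stopped target chain, and $T_{uy}$ is its probability of leaving to $y$.

The row sums of $T$ are less than one. The root is therefore unique, and by the strong Markov property its coordinate $u$ is the average of the value function over $u$. Gershgorin's theorem shows that Remark 2.2 applies, for every $Q\in\mathcal Q$.

Now take $Q=P'$, so that the row sums of $T$ are at most $0.8$. Choose $\mathcal W$ to go once up and once down $U_u$. Then (4) gives $d_u\ge0.02^{4k}\,0.2^{2k}$. The coefficient of each term in $A_u$ and $B_u$ uses at most one transition out of each state of $U_u$, and $\theta^*$ is bounded. Counting terms gives $|F_u(\theta^*,\omega)|\le e^{C_1k}$. By (2),
$$\psi=\sum_u\frac{n\,v_u}{|u|\,d_u}F_u(\theta^*,\omega),\qquad v=\sum_{j\ge0}\nabla\varphi^{\mathsf T}T^j.$$
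The matrix $T$ links only cells at most two places apart, so
$$v_u\le\frac kn\sum_{j\ge0}(4j+1)\,0.8^j.$$
At most one $F_u$ is nonzero on any path. Hence $|\psi|\le e^{C_2k}$.

(3) In (3) we have $\delta(x)\ge1/n$ and $\nu(x)\le n^{-1}\sum_j(2j+1)0.8^j$. Since $L$ and $J$ are bounded, $|\psi|\le C_3\tau$. The law of $\tau$ is geometric and does not depend on $n$. □

### 5.2 Isolated Loops

Let there be $N$ interior states, with $N$ even and $\mu$ uniform. Each state has a self-loop with reward 1 and the two zero-reward exits. Their probabilities are $(1/3,1/3,1/3)$ under $P$ and $(1/12,1/3,7/12)$ under $P'$. Each loop has $P(\mathcal C)^2/P'(\mathcal C)=4/3$, so Theorem 4.3 applies. ITDIS has dimension $N$ and is therefore optimal among affine schemes. A nonlinear scheme can nearly halve the table.

LEMMA 5.2. *This chain has a regular scheme of dimension $N/2+1$.*

PROOF. If $q_i$ is the sampling probability of loop $i$, then
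$$J_\mu(Q)=\frac1N\sum_if(q_i),\qquad f(q)=\frac{4q}{1-4q}.$$
Let $K$ be the number of loops in a path. Suppose that $\sum_kc_kq^k$ has radius of convergence greater than $12^{-1/2}$. Given the initial state, $K\ge k$ has probability $q^k$, so $\sum_{k\le K}c_k$ estimates this series without bias for $q$ near $1/12$. It is square-integrable at $q=1/12$ by Minkowski's inequality.

Put $v(q)=q/(1-2q)$. Its estimator is $2^K-1$, and $f=4v/(1-2v)$. Group the states in pairs. If a pair has parameters $q$ and $\tilde q$, and $s=v(q)+v(\tilde q)$, then substitution gives
$$f(\tilde q)=u(s,q):=\frac{4\,(s-(1+2s)q)}{1-2s+4sq}.$$
At $P'$ we have $s=1/5$, and the pole of $u(s,\cdot)$ lies at $-3/4$. Thus $u(s,\cdot)$ has an estimator $\hat u(s,K)$ of the above form for all $s$ near $1/5$. In this way the value of each state is estimated from its partner's paths.

Keep a coordinate $\theta_j$ for each pair and one more coordinate $\theta_0$, which is the output. For a path that starts in pair $j$, set
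$$F_j=2(2^K-1)-\theta_j,\qquad F_0=\hat u(\theta_j,K)-\theta_0,$$
and let the other coordinates of $F$ be zero. The mean field is rational near the nominal point, and its Jacobian is triangular with negative diagonal. At its root, $\theta_j$ is the value of $s$ for pair $j$ and $\theta_0=J_\mu(Q)$. □

### 5.3 Two Queues with Feedback

Consider Example 3.3 of Randhawa and Juneja [2004] with buffer size $B$. The cycle they exhibit has the disjoint translates $((0,j),(1,j),(0,j))$ for $1\le j\le B-2$. All have the same probabilities, with reported ratio $1.07$.

Multiply all probabilities by $0.99$, and add two exits with probabilities $(0.005,0.005)$ under $P$ and $(0.004,0.006)$ under $P'$. Start uniformly, and give reward 1 to each interior transition. The ratio still exceeds $1.04$, and Assumption 4.1 holds uniformly in $B$. By Theorem 4.2, a regular scheme for this discounted problem needs $\Omega(B/\log B)$ coordinates to have variance polynomial in $B$.

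## 6. LIMITATIONS AND OPEN QUESTIONS

The lower bounds apply to any smooth representation of the value function, provided the resulting scheme is regular. They show that, on the chains considered, a compact representation must give up either exactness or moderate variance. They do not say how much bias is needed to recover moderate variance.

They are also bounds on recursions of the form (1), and not on memory in general. In Section 5.2, an algorithm could treat the states one after another and reuse its registers. An algorithm that reads $p_{xy}$ and $p'_{xy}$ separately from the simulator is likewise outside the model. Small batches do not remove the exponential cost, however. If each update uses $\ell$ independent paths, the constant in Lemma A.1(2) is raised to the power $\ell$, and Theorem 4.2 holds with an extra factor $C^{-\ell}$ on the right.

Assumption 4.1 excludes the overflow probability started from an empty network, where paths are long. Extending the bound to that problem is open. So is the best constant in the exponent of Theorem 5.1.

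## APPENDIX

Throughout, Assumption 4.1 holds, and $c$ and $C$ denote positive constants that depend only on $\varepsilon$. We write $\mathbb D$ for the open unit disc and $\|\cdot\|$ for the maximum absolute row sum.

### A.1 Facts About Analytic Sets

We use three standard facts. See Gunning and Rossi [1965] and Chirka [1989], and Atiyah and Macdonald [1969] for Krull's theorem.

(F1) The germs of holomorphic functions at a point form a Noetherian local ring. If $\mathfrak m$ is its maximal ideal, Krull's intersection theorem gives $\mathfrak a=\bigcap_s(\mathfrak a+\mathfrak m^s)$ for every ideal $\mathfrak a$.

(F2) Imposing $q$ holomorphic equations that hold at a point lowers the dimension of an analytic set there by at most $q$. The dimension at a point is the largest dimension of an irreducible component through it. Each component of a closed analytic set is closed and analytic, and has the same dimension at all its points.

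(F3) If an analytic set has positive dimension at a point, some nonconstant holomorphic map from $\mathbb D$ into the set sends $0$ to that point.

### A.2 A Complex Family of Chains

LEMMA A.1. *There are a number $\beta\in(0,1)$, depending only on $\varepsilon$, and a holomorphic matrix function $Q(\zeta)$ on $\mathbb D^N$ with the following properties. Write $\zeta^0=(\beta,\dots,\beta)$ and*
$$R_\zeta(\omega)=\prod_{t<\tau}\frac{q_{X_tX_{t+1}}(\zeta)}{p'_{X_tX_{t+1}}}.$$

(1) *$Q(\zeta^0)=P'$, and $Q(\zeta)\in\mathcal Q$ for real $\zeta$ near $\zeta^0$.*

(2) *$\bar E|R_\zeta|^2\le C$ on $\mathbb D^N$.*

(3) *For real $\zeta$ near $\zeta^0$,*
$$J_\mu(Q(\zeta))=\sum_{i=1}^N\frac{\alpha_i}{\zeta_i}+K(\zeta), \tag{5}$$
*where $|\alpha_i|\ge c\mu_*$, and $K$ is holomorphic on $\mathbb D^N$ with $|K|\le C$.*

PROOF. We first use parameters $w\in U^N$, where
$$U=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<\eta\}.$$
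The number $\eta$ and an integer $d\ge1$ are chosen below. Note that $\varepsilon\le P(\mathcal C_i)\le1-2\varepsilon$. The length $k_i$ of $\mathcal C_i$ is at most $C$, because $\varepsilon\le P'(\mathcal C_i)\le(1-2\varepsilon)^{k_i}$.

*Construction.* Put $\kappa_x=(1-w_i)^d$ for $x\in\mathcal C_i$, and $\kappa_x=1$ off the cycles. Modify $P'$ as follows.

- Multiply one chosen transition of $\mathcal C_i$ by $s_i=1+w_i(1/P(\mathcal C_i)-1)$.
- Multiply each transition $(x,y)$ within $\mathcal I$ that belongs to none of the $\mathcal C_i$ by $\kappa_x\kappa_y$.
- Leave the other transitions unchanged, except that $q_{xa}$ and $q_{xb}$ are determined by
$$\sum_yq_{xy}=\sum_yL_{xy}q_{xy}=1.$$

By condition 1 of the assumption, the last system has a unique solution. This solution is polynomial in $w$, and it is bounded by $C$ once $d$ and $\eta$ are fixed. At $w=0$ we recover $P'$, and for small real $w$ the matrix lies in $\mathcal Q$.

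*A resolvent estimate.* Let $X$ be either of the two matrices on $\mathcal I$
$$\tilde P=(L_{xy}q_{xy}),\qquad M=(|q_{xy}|^2/p'_{xy}).$$
Write $X=Z+DTD$. Here $Z$ contains the transitions of the cycles. The matrix $T\ge0$ is $P$, respectively $P'$, with those transitions removed. The matrix $D$ is diagonal with entries $\kappa_x$, respectively $|\kappa_x|^2$.

The matrix $G=(I-Z)^{-1}$ is block diagonal, equals the identity off the cycles, and commutes with $D$. Its block on $\mathcal C_i$ is
$$G_i=\frac{I+Z_i+\dots+Z_i^{k_i-1}}{1-\pi_i}, \tag{6}$$
where $\pi_i$ is the product of the entries of $Z$ around the cycle.

For $\tilde P$ we have $1-\pi_i=(1-w_i)(1-P(\mathcal C_i))$. For $M$ we have $\pi_i=P'(\mathcal C_i)|s_i|^2$. On $[0,1]$ this is at most $P'(\mathcal C_i)/P(\mathcal C_i)^2\le1/(1+\varepsilon)$. It is therefore at most $1/(1+\varepsilon/2)$ on $U$ whenever $\eta\le\eta_0(\varepsilon)$. Thus
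$$\|G_i\|\le\frac{C_0}{|1-w_i|}\ \text{ for }\tilde P,\qquad \|G_i\|\le C_0\ \text{ for }M,$$
with $C_0$ independent of $d$ and of $\eta\le\eta_0$.

We now choose $d$ and $\eta$ so that, in both cases,
$$\|DGDT\|\le1-\varepsilon/2\quad\text{on }U^N. \tag{7}$$
Put $r=1-2\varepsilon$. Rows off the cycles have sum at most $r$, and rows on $\mathcal C_i$ depend only on $w_i$. At $w=0$,
$$T\mathbf 1\le r\mathbf 1-Z\mathbf 1\le r(I-Z)\mathbf 1,$$
so $GT\mathbf 1\le r\mathbf 1$. By (6) there is $\sigma=\sigma(\varepsilon)\le1/2$ such that the rows of $GT$ on $\mathcal C_i$ have absolute sum at most $1-\varepsilon$ when $w_i\in U$ and $|w_i|\le\sigma$.

Choose $d$ with $C_0(1-\sigma/2)^{2d-1}\le1/2$. Then choose $\eta\le\min(\eta_0,\sigma/4)$ with $(1+\eta)^{4d}(1-\varepsilon)\le1-\varepsilon/2$. Since $|1-w_i|\le1+\eta$ on $U$, the rows with $|w_i|\le\sigma$ satisfy (7). If $|w_i|>\sigma$, then $|1-w_i|\le1-\sigma/2$, and the absolute row sums are at most $C_0|1-w_i|^{2d-1}\le1/2$. This proves (7).

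Grouping the Neumann series by the factors $DTD$ gives
$$(I-X)^{-1}=G+GDT\sum_{j\ge0}(DGDT)^jDG. \tag{8}$$
Since $\|GD\|\le C$, the second term has norm at most $C$ on $U^N$. For $M$ all terms are nonnegative, so the right side equals $\sum_tM^t$. For $\tilde P$ the identity holds near $w=0$. Its second term is holomorphic on all of $U^N$, because $D$ cancels the poles of $G$.

*The second moment.* Summing over paths gives
$$\bar E|R|^2=\sum_t\mu M^t\xi,\qquad \xi_x=\sum_{y\in\mathcal A}\frac{|q_{xy}|^2}{p'_{xy}}\le C.$$
By (8) this is at most $C$.

*The poles.* We have $J_\mu=\mu(I-\tilde P)^{-1}\bar g$, where $\bar g_x=\sum_y\tilde p_{xy}g(x,y)$. Write $\bar g=g^1+Dg^2$, where $g^1$ collects the transitions of the cycles and the transitions into $\mathcal A$. Both vectors are bounded and polynomial in $w$. On $\mathcal C_i$, the vector $g^1$ depends only on $w_i$, because the exits to $a$ and $b$ carry no reward.

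By (8), $J_\mu-\mu Gg^1$ is bounded and holomorphic on $U^N$. States off the cycles contribute a bounded constant to $\mu Gg^1$. By (6), the cycle $\mathcal C_i$ contributes $\phi_i(w_i)/(1-w_i)$, where $\phi_i$ is a polynomial of degree at most two with coefficients bounded by $C\mu(\mathcal C_i)$.

At $w_i=1$ all terms of $\phi_i$ are nonnegative, and each partial product along the cycle is at least $P(\mathcal C_i)\ge\varepsilon$. Condition 3 of the assumption then gives $\phi_i(1)\ge\varepsilon^2\mu(\mathcal C_i)$. Since $\sum_i\mu(\mathcal C_i)\le1$, the function
$$J_\mu-\sum_i\frac{\phi_i(1)}{1-w_i}$$
extends holomorphically to $U^N$ and is bounded there by $C$.

*Change of variables.* Let $\chi:\mathbb D\to U$ be the conformal map with $\chi(0)=1$ and $\chi'(0)<0$. By symmetry it is real on the real axis, and $\beta=\chi^{-1}(0)$ lies in $(0,1)$. The function
$$\frac1{1-\chi(z)}+\frac1{\chi'(0)\,z}$$
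is bounded and holomorphic on $\mathbb D$. Setting $w_i=\chi(\zeta_i)$ and $\alpha_i=-\phi_i(1)/\chi'(0)$ completes the proof. □

Let $f(\omega)$ be square-integrable. By part 2 and the Cauchy–Schwarz inequality, the sum over paths that defines $\bar E[fR_\zeta]$ converges uniformly on $\mathbb D^N$. It is therefore holomorphic, and
$$|\bar E[fR_\zeta]|\le C(\bar Ef^2)^{1/2}. \tag{9}$$
For real $\zeta$ near $\zeta^0$ it equals $E_{Q(\zeta)}f$.

### A.3 The Critical Set of a Scheme

Fix a regular scheme of dimension $m$. Let $\mathcal J(\zeta)$ denote the right side of (5), and put
$$\Lambda(\zeta)=\mathcal J(\zeta)-\mathcal J(\zeta^0)-\bar E[\psi R_\zeta]=\sum_i\frac{\alpha_i}{\zeta_i}-\Phi(\zeta).$$
Since $0\le J_\mu\le1/(2\varepsilon)$, (9) shows that $\Phi$ is holomorphic on $\mathbb D^N$ with
$$|\Phi|\le C(1+\sqrt V). \tag{10}$$
The critical set of $\Lambda$ is
$$Y=\{\zeta\in\mathbb D^N:\ \alpha_i+\zeta_i^2\,\partial_i\Phi(\zeta)=0\text{ for all }i\}. \tag{11}$$
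It is a closed analytic subset of $\mathbb D^N$. No coordinate vanishes on it, because $\alpha_i\ne0$.

LEMMA A.2. *The set $Y$ contains $\zeta^0$ and has dimension at least $N-2m$ there.*

PROOF. Put $f_j(\zeta)=\bar E[F_j(\theta^*,\omega)R_\zeta]$. These functions are holomorphic and vanish at $\zeta^0$. For real $\zeta$ near $\zeta^0$, write $\theta(\zeta)$ for $\theta(Q(\zeta))$. Integrating derivatives along the segment from $\theta^*$ to $\theta(\zeta)$ gives
$$f(\zeta)=h(\theta^*,Q(\zeta))-h(\theta(\zeta),Q(\zeta))=-\tilde H(\zeta)(\theta(\zeta)-\theta^*),$$
$$\mathcal J(\zeta)-\mathcal J(\zeta^0)=\varphi(\theta(\zeta))-\varphi(\theta^*)=l(\zeta)^{\mathsf T}(\theta(\zeta)-\theta^*).$$
Here $\tilde H$ and $l$ are $C^\infty$, with values $H$ and $\nabla\varphi(\theta^*)$ at $\zeta^0$.

Set $u^{\mathsf T}=-l^{\mathsf T}\tilde H^{-1}$. Then $\mathcal J-\mathcal J(\zeta^0)=u^{\mathsf T}f$, while (2) gives $\bar E[\psi R_\zeta]=u(\zeta^0)^{\mathsf T}f(\zeta)$. Therefore
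$$\Lambda=\sum_{j=1}^m\big(u_j-u_j(\zeta^0)\big)f_j$$
for real $\zeta$ near $\zeta^0$.

In the ring of holomorphic germs at $\zeta^0$, let $\mathfrak a=\mathfrak m\cdot(f_1,\dots,f_m)$. Replacing each $u_j$ by its Taylor polynomial of degree $s$ shows that $\Lambda\in\mathfrak a+\mathfrak m^s$ for every $s$. By (F1), $\Lambda\in\mathfrak a$. That is,
$$\Lambda=\sum_{j=1}^mv_jf_j$$
with holomorphic germs $v_j$ that vanish at $\zeta^0$. The gradient of $\Lambda$ vanishes wherever the $2m$ functions $v_j$ and $f_j$ all vanish. The claim follows from (F2). □

### A.4 Proof of Theorem 4.2

By Lemma A.2 and (F2), some irreducible component $Y_0$ of $Y$ contains $\zeta^0$ and has dimension at least $N-2m$ at every point. Put $\rho=(1+\beta)/2$, and let
$$Y_\rho=Y_0\cap\{|\zeta_i|\le\rho\text{ for all }i\}.$$
This set is compact and contains $\zeta^0$. Among the minimizers of $\prod_i|\zeta_i|$ on $Y_\rho$, choose a point $\zeta^*$ that maximizes $\sum_i|\zeta_i|^2$.

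We claim that at least $N-2m$ coordinates of $\zeta^*$ have modulus $\rho$. Suppose not, and fix those that do at their values. By (F2), the resulting slice of $Y_0$ has positive dimension at $\zeta^*$. By (F3), it contains a nonconstant holomorphic disc $z\mapsto\zeta(z)$ centered at $\zeta^*$. After shrinking, this disc lies in $Y_\rho$.

The function $1/\prod_i\zeta_i(z)$ is holomorphic and has maximal modulus at $0$, so it is constant. Every point of the disc is thus a minimizer. But the mean of $\sum_i|\zeta_i(z)|^2$ over a circle about $0$ strictly exceeds its value at $0$, because the disc is nonconstant. This contradicts the choice of $\zeta^*$ and proves the claim.

Choose a set $S$ of exactly $2m$ indices that contains every $i$ with $|\zeta_i^*|<\rho$. Since $\prod_i|\zeta_i^*|\le\beta^N$,
$$\prod_{i\in S}\frac{\rho}{|\zeta_i^*|}\ge\Big(\frac\rho\beta\Big)^N.$$
The inequality of arithmetic and geometric means now gives
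$$\sum_{i\in S}|\zeta_i^*|^{-2}\ge2m\,(\rho/\beta)^{N/m}. \tag{12}$$

Next choose numbers $e_i$ of modulus one with $e_i\,\partial_i\Phi(\zeta^*)=|\partial_i\Phi(\zeta^*)|$. The function $z\mapsto\Phi(\zeta^*+ze)$ is holomorphic for $|z|<1-\rho$. Cauchy's estimate, (10) and (11) yield
$$\sum_i\frac{|\alpha_i|}{|\zeta_i^*|^2}=\sum_i|\partial_i\Phi(\zeta^*)|\le\frac{C(1+\sqrt V)}{1-\rho}.$$
Since $|\alpha_i|\ge c\mu_*$, comparison with (12) proves the theorem. □

### A.5 Proof of Theorem 4.3

Call a function *additive* if it is a sum of functions of one coordinate each. We first check that $R_\zeta(\omega)$ is additive for every path $\omega$.

If $\omega$ meets $\mathcal C_i$, then neither $\omega$ nor any transition from its last interior state meets another cycle. Hence $R_\zeta(\omega)$ depends only on $\zeta_i$. If $\omega$ meets no cycle, only its last factor can vary. That factor is affine in the numbers $\kappa_y$, so it is additive.

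It follows that $\bar E[fR_\zeta]$ is additive for every square-integrable $f$. For real $\zeta$ near $\zeta^0$, the function $\mathcal J$ is the mean of the IS estimator under $Q(\zeta)$, so it is additive too. By analytic continuation, $\Phi$ is additive on $\mathbb D^N$.

The $i$th equation in (11) thus involves only $\zeta_i$. It fails at $\zeta_i=0$, so its solutions are isolated. Hence $Y$ has dimension zero, and Lemma A.2 gives $m\ge N/2$.

Now let the scheme be affine, with $\varphi(\theta)=l_0+l^{\mathsf T}\theta$. Put $\bar A(\zeta)=\bar E[AR_\zeta]$ and $\bar B(\zeta)=\bar E[BR_\zeta]$. Cramer's rule and analytic continuation give
$$(\mathcal J-l_0)\det\bar A=l^{\mathsf T}\operatorname{adj}(\bar A)\,\bar B$$
off the coordinate hyperplanes. The right side is holomorphic on $\mathbb D^N$, so (5) forces $\det\bar A=0$ whenever some $\zeta_i=0$.

We finish with the polynomial argument of Alon and Füredi [1993]. By additivity, $\bar A(\beta s)$ is an affine function of $s\in\{0,1\}^N$. Its determinant is therefore a polynomial in $s$ of degree at most $m$. This polynomial vanishes on the cube except at $s=(1,\dots,1)$, where it equals $\det(-H)\ne0$. Its multilinear reduction is thus a nonzero multiple of $s_1\cdots s_N$, and $m\ge N$. □
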